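\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{H\!\!}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\K}{\mathrm K}
\newcommand{\D}{\mathrm D}
\newcommand{\F}{\mathrm F}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\mathbf d}
\newcommand{\OO}{\mathrm O_2}
\newcommand{\Hyp}[1]{\textbf{H\ref{#1}}}
\DeclareMathOperator{\Div}{div}

\title{Asymptotic bias of unadjusted Hamiltonian Monte Carlo\\ with non-conservative forces in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
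\maketitle

\begin{abstract}
Durmus and Eberle stated a bound on the Wasserstein bias of unadjusted Hamiltonian Monte Carlo (uHMC) for a general force field $b$ on $\R^d$, in terms of second derivatives of $b$. Under their contraction assumption, we show that for a Lipschitz force and step size $\gamma$ the bias is $O(\gamma^2d^{1/2}+\gamma\Omega)$. No second derivatives are needed. The quantity $\Omega$ measures the failure of $b$ to be conservative. For short integration times it is controlled by the curl of $b$ and the mean work done in one transition. We prove a lower bound that matches both terms, up to multiplicative and additive constants. Hence the step size that guarantees a bounded bias has exact order $\min(d^{-1/4},\Omega^{-1})$. The lower bound also shows that the estimate of Durmus and Eberle does not extend from gradients to general forces. Finally, in fixed dimension and for short integration times, the bias is of second order in $\gamma$ with neither a potential nor second derivatives.
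\end{abstract}

\section{Introduction}

Unadjusted Hamiltonian Monte Carlo (uHMC) alternates two operations. The momentum is redrawn from the standard normal law, and Newton's equation $\ddot q=b(q)$ in $\R^d$ is integrated over a time $T$ by the Verlet scheme with step size $\gamma$. Let $\pi_{T,\gamma}$ be the invariant measure of the resulting chain of positions, and let $\pi$ be the one obtained with exact integration. The distance between them is the asymptotic bias. If $b=-\nabla U$, then $\pi\propto\e^{-U}$. Forces without a potential occur in driven systems and in molecular dynamics with learned force fields \cite{BLC}. For these, $\pi$ is a non-equilibrium steady state and has no explicit formula.

Durmus and Eberle \cite{DE} split the analysis of the bias into a contraction assumption and a finite time accuracy estimate. Their main theorem on uHMC \cite[Theorem 11]{DE} is stated for a general vector field $b$. It gives a Wasserstein bias of order $\gamma^2M_{\mathbf H}^{1/2}$, where, apart from lower order factors and a term for approximate forces, $M_{\mathbf H}$ is the sum of
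\begin{equation}\label{eq:MH}
\int|\Delta b+\D b\,b|^2\dd\pi,\qquad L\int\|\D b\|_\F^2\dd\pi,\qquad 2\int\|\D^2b\|_\F^2\dd\pi ,
\end{equation}
and $L$ is the Lipschitz constant of $b$. They obtain the order $\gamma^2d^{1/2}$ for models with few interactions and $\gamma^2d$ for general models. The corresponding step sizes are $d^{-1/4}$ and $d^{-1/2}$, and they expect the loss for general models to be real.

Related bounds for uHMC cover mean-field models \cite{BS}, partial momentum refreshment \cite{GLMM}, entropic distances \cite{CDMS,BMW} and low-dimensional marginals \cite{CCNW}. More recently, second derivatives of the force have been removed from the analysis of several schemes for strongly log-concave targets. Pedrotti and Whalley \cite{PW} prove a bias $O(\gamma d^{1/2})$ for the unadjusted Langevin algorithm. Chen, Chewi, Lu and Zhang \cite{CCLZ} obtain the complexity $\tilde O(d^{1/4})$ for a midpoint discretization of kinetic Langevin dynamics. All these works concern gradient forces, and the cancellations in \cite{PW,CCLZ} come from the stationarity of an explicit Gibbs measure. For general forces, the only method we know of is pathwise comparison. It gives $O(\gamma d^{1/2})$ if $b$ is Lipschitz and $O(\gamma^2d)$ if $\D b$ is Lipschitz as well. Both bounds call for a step size of order $d^{-1/2}$.

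A product model shows what changes without a potential. Let $b(x)=-(1+\mathrm i/4)x$ on $\mathbb C^n=\R^{2n}$. In the stationary exact chain, the position at time $t$ of a transition is normal with covariance $s(t)^2\mathrm I$. Stationarity forces $s(0)=s(T)$, but $s$ is not constant in between. So the $1$-Lipschitz observable $|x_t|$ moves at a speed of order $n^{1/2}$, while it fluctuates only by $O(1)$. During one Verlet step it crosses a distance of order $\gamma n^{1/2}$, and the scheme essentially never evaluates the force at the radii in between. A Lipschitz force placed there causes an error of order $\gamma n^{1/2}$. For a gradient force this cannot happen, because the law of the exact trajectory does not depend on $t$.

We show that the worst-case bias is accounted for by this effect together with the error already present for Gaussian targets. With constants independent of the dimension, Theorem~\ref{thm:main} reads
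\begin{equation}\label{eq:intro}
\W(\pi_{T,\gamma},\pi)\lesssim \gamma^2d^{1/2}+\gamma\,\Omega,\qquad
\Omega\asymp\sup_q\|\D b(q)-\D b(q)^\top\|_\F+\|\nabla\log\pi-b\|_{\mathrm L^2(\pi)} .
\end{equation}
Proposition~\ref{prop:omega} bounds $\Omega$ without knowledge of the density of $\pi$. For instance, $\Omega=O(n^{1/2})$ if non-conservative forces act on $n$ coordinates. The step size $d^{-1/4}$ is then admissible as long as $n=O(d^{1/2})$, whatever the structure of the interactions. The special case $\Omega=0$ is the Verlet analogue of the rate in \cite{CCLZ}; our subject is the case $\Omega>0$.

Theorem~\ref{thm:lower} shows that \eqref{eq:intro} is optimal up to multiplicative and additive constants. Its examples have $M_{\mathbf H}=O(d)$, so \cite[Theorem 11]{DE} fails for general forces. The gradient case, which is the main concern of \cite{DE}, is not affected. Theorem~\ref{thm:second} shows that the first order term is a high-dimensional effect: the bias is also $O(\gamma^2d^{3/2})$, again without second derivatives.

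The upper bounds rest on a coupling that is not synchronous. We add to the exact dynamics a vector field that leaves its time-dependent law unchanged and moves the action of the rough part of the force to the grid times. The idea of measuring a local error by its effect on the law is used in \cite{CCLZ} at equilibrium, and telescoping correctors are used in \cite{MST,PW}. The construction given here needs no Gibbs measure, reversibility or convexity.

Section~\ref{sec:main} contains the results. Section~\ref{sec:examples} applies them to classes of models and compares them with \cite{DE}. The longer proofs are in Section~\ref{sec:proofs}.

\section*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $\D b=(\partial_jb_i)_{i,j}$. For a random vector, $\|X\|_m=\E[|X|^m]^{1/m}$. The standard normal law is $\mathcal N$, and $G$ is a random vector with this law. The set of probability measures with finite second moment is $\mathcal P_2$, and $f_\#\nu$ is the image of $\nu$ under $f$. The Wasserstein distance of order $\alpha$ for a metric $\dist$ is $\W_{\alpha,\dist}$, and $\W_\alpha$ refers to the Euclidean metric.

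A probability measure $\nu$ has \emph{score} $\xi_\nu\in\mathrm L^2(\nu)$ if $\int\nabla f\dd\nu=-\int f\xi_\nu\dd\nu$ for all $f\in\mathrm C_c^1$. In that case $\nu$ has a density in $\mathrm W^{1,1}$ and $\xi_\nu=\nabla\log\nu$. The letter $C$ denotes universal positive constants that may change from line to line.

\section{Main results}\label{sec:main}

Fix $T>0$ and an integer $N\ge1$, and set $\gamma=T/N$. The setting is that of \cite[Section 2.2]{DE}, with one derivative less.

\begin{assumption}\label{H1}
$b\in\mathrm C^1(\R^d,\R^d)$, $\sup_q\|\D b(q)\|\le L$ for some $L>0$, and $\gamma L^{1/2}\le1/2$.
\end{assumption}

Let $\psi_t$ be the flow of $(\dot q,\dot p)=(p,b(q))$. The kernel $\K_T(q,\cdot)$ of exact HMC is the law of the position component of $\psi_T(q,G)$.

\begin{assumption}\label{H2}
$\K_T$ has an invariant probability measure $\pi\in\mathcal P_2$.
\end{assumption}

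The numerical scheme may use an approximate force $\tilde b_\gamma$.

\begin{assumption}\label{H3}
$\tilde b_\gamma:\R^d\to\R^d$ and $\Lambda:\R^d\to\R_+$ are measurable, and $|b-\tilde b_\gamma|\le\gamma^2\Lambda$.
\end{assumption}

One Verlet step maps $(q,p)$ to
\begin{equation}\label{eq:verlet}
q'=q+\gamma p+\tfrac{\gamma^2}2\tilde b_\gamma(q),\qquad p'=p+\tfrac\gamma2\{\tilde b_\gamma(q)+\tilde b_\gamma(q')\}.
\end{equation}
The kernel $\K_{T,\gamma}(q,\cdot)$ of uHMC is the law of the position after $N$ steps from $(q,G)$. We set $M_\Lambda=\max_{0\le k\le N}\E[\Lambda(\tilde q_k)^2]$, where $\tilde q_k$ is the position after $k$ steps with initial law $\pi\otimes\mathcal N$. For the standard scheme, $\tilde b_\gamma=b$ and $M_\Lambda=0$.

Fix $\alpha\in[1,2]$ and a lower semicontinuous metric $\dist$ on $\R^d$ with $\dist(x,y)\le C_\dist|x-y|$.

\begin{assumption}\label{H4}
$\K_{T,\gamma}$ has an invariant probability measure $\pi_{T,\gamma}$ with $\W_{\alpha,\dist}(\pi_{T,\gamma},\pi)<\infty$, and for some $c\in(0,1]$,
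\[
\W_{\alpha,\dist}(\pi_{T,\gamma}\K_{T,\gamma},\pi\K_{T,\gamma})\le(1-c)\,\W_{\alpha,\dist}(\pi_{T,\gamma},\pi).
\]
\end{assumption}

\subsection{A bias bound for general forces}

The integrals \eqref{eq:MH} are replaced by the following quantities:
\begin{equation}\label{eq:Omega}
\omega=\sup_q\|\D b(q)-\D b(q)^\top\|_\F,\qquad \sigma=\|\xi_\pi-b\|_{\mathrm L^2(\pi)},\qquad \Omega=L^{-1}\omega+L^{-1/2}\sigma .
\end{equation}
We put $\sigma=\infty$ if $\pi$ has no score. If $b=-\nabla U$ and $\pi\propto\e^{-U}$, then $\Omega=0$ for every $T$.

\begin{proposition}[Accuracy of one transition]\label{prop:onestep}
Assume \Hyp{H1}, \Hyp{H2} and \Hyp{H3}. Then
\[
\W_2(\pi\K_T,\pi\K_{T,\gamma})\le C\e^{CL^{1/2}T}\Big(\gamma^2(Ld)^{1/2}+\gamma\,\Omega+\gamma^2L^{-1}M_\Lambda^{1/2}\Big).
\]
\end{proposition}

This is proved in Section~\ref{sec:proofmain}. The triangle inequality argument of \cite{DE}, which goes back at least to \cite{MST}, turns it into a bound on the bias.

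\begin{theorem}\label{thm:main}
Assume \Hyp{H1}--\Hyp{H4}. Then
\[
\W_{\alpha,\dist}(\pi_{T,\gamma},\pi)\le\frac{C\,C_\dist}{c}\,\e^{CL^{1/2}T}\Big(\gamma^2(Ld)^{1/2}+\gamma\,\Omega+\gamma^2L^{-1}M_\Lambda^{1/2}\Big).
\]
\end{theorem}

\begin{proof}
Since $\pi_{T,\gamma}=\pi_{T,\gamma}\K_{T,\gamma}$ and $\pi=\pi\K_T$, inserting $\pi\K_{T,\gamma}$ and using \Hyp{H4} gives
\begin{equation}\label{eq:triangle}
c\,\W_{\alpha,\dist}(\pi_{T,\gamma},\pi)\le C_\dist\,\W_2(\pi\K_T,\pi\K_{T,\gamma}).
\end{equation}
Now apply Proposition~\ref{prop:onestep}.
\end{proof}

\subsection{Bounds on the key quantity}

The definition of $\sigma$ involves the density of $\pi$, which is not known and a priori need not exist. The next result removes this difficulty when $LT^2\le1/4$. Restrictions of this form are also customary in proofs of \Hyp{H4}, see \cite{MS,BS}. Let $(q_t,p_t)=\psi_t(q_0,p_0)$ with $(q_0,p_0)\sim\pi\otimes\mathcal N$, and let
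\[
\mathcal Q=\E|p_T|^2-d=2\int_0^T\E\langle b(q_t),p_t\rangle\dd t
\]
be twice the mean work done by the force during one transition.

\begin{proposition}\label{prop:omega}
Assume \Hyp{H1}, \Hyp{H2} and $LT^2\le1/4$.
\begin{enumerate}
\item[(i)] $\pi$ has a score, and $\|\xi_\pi\|_{\mathrm L^m(\pi)}\le2\|G\|_m/T$ for all $m\in[2,\infty)$. In particular $\Omega<\infty$.
\item[(ii)] $\mathcal Q\ge0$ and $\sigma\le\frac5{2T}\mathcal Q^{1/2}+2T\omega$.
\item[(iii)] Suppose that $b=-\nabla U+r$, where $U\in\mathrm C^1$ and $r$ grows at most linearly. Then
\[
\sigma\le23R+7T\omega,\qquad\text{where }R=\sup_{0\le t\le T}\|r(q_t)\|_2 .
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proofomega}. It uses no mixing assumption.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $T=1/5$. For all integers $N,n\ge1$ and $d\ge2n+1$ there is $b\in\mathrm C^\infty(\R^d,\R^d)$ with the following properties, where $\gamma=T/N$ and $\tilde b_\gamma=b$.
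\begin{enumerate}
\item[(i)] $b(0)=0$, and everywhere $\|\D b+\mathrm I\|\le1/2$, $|\Delta b|^2\le Cn$ and $\|\D^2b\|_\F\le C$.
\item[(ii)] \Hyp{H1}--\Hyp{H4} hold with $L=3/2$, $c=1/200$, the Euclidean metric and any $\alpha\in[1,2]$. Both invariant measures are unique, $\int|q|^2\dd\pi\le Cd$, and $\Omega\le Cn^{1/2}$.
\item[(iii)] $\W_1(\pi_{T,\gamma},\pi)\ge C^{-1}\big(\gamma^2d^{1/2}+\gamma n^{1/2}\big)-C$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. To compare the two theorems, fix $T$, $L$, $c$ and the metric as above. Let $\mathcal B(\gamma,d,\bar\Omega)$ be the supremum of the bias of the standard scheme over all forces that satisfy \Hyp{H1}--\Hyp{H4} and $\Omega\le\bar\Omega$. Then, for $C\le\bar\Omega\le d^{1/2}$,
\[
1+\mathcal B(\gamma,d,\bar\Omega)\ \asymp\ 1+\gamma^2d^{1/2}+\gamma\,\bar\Omega
\]
with universal constants. For any fixed tolerance, the largest step size that works for the whole class is therefore of order $\min(d^{-1/4},\bar\Omega^{-1})$.

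\subsection{Second order accuracy in fixed dimension}

The additive constant in Theorem~\ref{thm:lower} cannot be dropped, because the bias is of second order once $\gamma$ is small enough in terms of $d$. Set
\[
\Theta=d^{1/2}+L^{-1/2}\big(\|\xi_\pi\|_{\mathrm L^6(\pi)}+\|b\|_{\mathrm L^6(\pi)}\big).
\]

\begin{theorem}\label{thm:second}
Assume \Hyp{H1}--\Hyp{H4} and $\Theta<\infty$. Then
\[
\W_{\alpha,\dist}(\pi_{T,\gamma},\pi)\le\frac{C\,C_\dist}{c}\,\e^{CL^{1/2}T}\,\gamma^2\Big(L^{1/2}\Theta^3+L^{-1}M_\Lambda^{1/2}\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofsecond}. For fixed $L$ and $T$ with $LT^2\le1/4$, Proposition~\ref{prop:omega}(i) gives $\Theta=O(d^{1/2})$ whenever $\|b\|_{\mathrm L^6(\pi)}=O(d^{1/2})$. The bias of the standard scheme is then $O(\gamma^2d^{3/2})$. We do not claim that this power of $d$ is optimal. The exact order of the worst-case bias remains open in the range $\gamma d^{1/2}\ll\Omega\ll\gamma^{-1}$, where the bias tends to zero.

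\section{Accuracy in high dimension: Examples and comparison}\label{sec:examples}

In this section $\tilde b_\gamma=b$ and $LT^2\le1/4$. The constants $L$, $T$, $c$ and $C_\dist$ do not depend on $d$.

\subsection{Classes of models}

Assumption \Hyp{H4} does not require a potential. The following lemma is the usual synchronous coupling argument for strongly convex potentials \cite{MS}, written for monotone forces. Its proof is in Section~\ref{sec:prooflower}.

\begin{lemma}\label{lem:contr}
Assume \Hyp{H1} and $\langle b(x)-b(y),x-y\rangle\le-\mu|x-y|^2$ for all $x,y$, where $\mu\ge4L^2T^2$. Then for each initial momentum, the final position is a $(1-\mu T^2/4)$-Lipschitz function of the initial position, both for the exact flow and for the Verlet scheme. The kernels $\K_T$ and $\K_{T,\gamma}$ have unique invariant measures, and \Hyp{H2} and \Hyp{H4} hold with the Euclidean metric and $c=\mu T^2/4$.
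\end{lemma}

\begin{example}[Few driven coordinates]
Let $b=-\nabla U+r$, where $r\in\mathrm C^1$ has only $n$ non-zero components. Suppose that each of them is bounded by a constant, and that $r$ has a Lipschitz constant independent of $d$. These components may depend on all coordinates. Since $\D r$ has rank at most $n$, both $\omega$ and $R$ are $O(n^{1/2})$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:omega}(iii), the bias is $O(\gamma^2d^{1/2}+\gamma n^{1/2})$. For a planar lattice model on a square with $d$ sites that is driven along its boundary, $n=O(d^{1/2})$, and a step size of order $d^{-1/4}$ suffices.
\end{example}

\begin{example}[Forces with small curl]
Suppose that $\|\D b-\D b^\top\|\le\epsilon$ everywhere and that $|b(0)|^2+\int|q|^2\dd\pi=O(d)$. With $U(q)=-\int_0^1\langle b(sq),q\rangle\dd s$ we have
\[
r(q)=b(q)+\nabla U(q)=\int_0^1s\,(\D b-\D b^\top)(sq)\,q\dd s,\qquad\text{so }|r(q)|\le\epsilon|q|/2 .
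\]
Thus $\Omega=O(\epsilon d^{1/2})$, and the bias is $O\big(d^{1/2}\gamma(\gamma+\epsilon)\big)$. A curl of the size of the step leaves the Gaussian order $\gamma^2d^{1/2}$ unchanged. For $\epsilon$ of order one we recover the pathwise bound.
\end{example}

\subsection{Comparison with the bound of Durmus and Eberle}

For gradient forces and the Gibbs measure, Theorem~\ref{thm:main} replaces the integrals \eqref{eq:MH} by $L^3d$, at the price of unspecified universal constants in the prefactor and in the exponent.

For general forces, take $d=2n+1$ and $N=\lceil d^{1/4}\rceil$ in Theorem~\ref{thm:lower}. By (i) and (ii), the integrals \eqref{eq:MH} are $O(d)$. By Lemma~\ref{lem:contr}, the contraction holds for every step size that divides $T$. So \cite[Theorem 11]{DE} would give a bounded bias, whereas the bias is at least of order $d^{1/4}$. The step that fails is in the proof of the local error lemma in \cite[Section 4.5]{DE}. There the invariance of $\pi$ under $\K_T$ is used to conclude that $(q_t,p_t)$ has law $\pi\otimes\mathcal N$ for all $t$. This is true for Gibbs measures, but false in the linear model of our introduction.

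The step size $d^{-1/2}$ obtained in \cite{DE} for general models is thus necessary in the class of all vector fields. The cause is the lack of a potential, and bounds on second derivatives do not remove it. The lower bound uses that the force is evaluated at deterministic times, and says nothing about randomized integrators such as \cite{BM}.

\section{Proofs}\label{sec:proofs}

We first follow the score along the exact flow, which leads to Proposition~\ref{prop:omega}. We then construct a smoothed force and use it to prove Proposition~\ref{prop:onestep}. The proofs of Theorems~\ref{thm:second} and~\ref{thm:lower} come last.

Replace $q$ by $L^{1/2}q$, $t$ by $L^{1/2}t$ and $b$ by $L^{-1/2}b(L^{-1/2}\,\cdot)$, and similarly for $\tilde b_\gamma$. This leaves $p$, $\Omega$, $\Theta$ and $\mathcal Q$ unchanged. \emph{In Sections~\ref{sec:scores}--\ref{sec:proofsecond} we therefore assume $L=1$ and $\gamma\le1/2$.}

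Let $\Psi$ be the Verlet map \eqref{eq:verlet} with $b$ in place of $\tilde b_\gamma$. Both $\Psi-\mathrm{id}$ and $\psi_\gamma-\mathrm{id}$ are $C\gamma$-Lipschitz. By \Hyp{H3}, the point $(q',p')$ in \eqref{eq:verlet} is within $C\gamma^3(\Lambda(q)+\Lambda(q'))$ of $\Psi(q,p)$. With $\rho_0=\pi\otimes\mathcal N$ and $\rho_t=(\psi_t)_\#\rho_0$, the discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:reduce}
\W_2(\pi\K_T,\pi\K_{T,\gamma})\le\W_2(\rho_T,\Psi^N_\#\rho_0)+C\e^{CT}\gamma^2M_\Lambda^{1/2}.
\end{equation}
We write $\OO(a)$ for a random vector $X$ with $\|X\|_2\le Ca$. If $X$ depends on a time parameter, the bound is uniform in time.

\subsection{Scores and transport}\label{sec:scores}

We use the following standard facts.
\begin{enumerate}
\item[(S1)] If the law of $(q,p)$ has score $(\xi^q,\xi^p)$, then the law of $q$ has score $\E[\xi^q\mid q]$. Almost surely, the conditional law of $p$ has score $\xi^p(q,\cdot)$, and $\E[\xi^p\mid q]=0$.
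\item[(S2)] Let $m\in[2,\infty)$. If $\nu_k\to\nu$ weakly and $\liminf_k\|\xi_{\nu_k}\|_{\mathrm L^m(\nu_k)}\le a$, then $\nu$ has a score and $\|\xi_\nu\|_{\mathrm L^m(\nu)}\le a$. This follows by duality, since $|\int\Div f\dd\nu|\le a\|f\|_{\mathrm L^{m/(m-1)}(\nu)}$ for all vector fields $f\in\mathrm C^1_c$.
\item[(S3)] If $\nu\in\mathcal P_2$ has a score, then by the inequalities of Talagrand \cite{Tal} and Gross \cite{Gross},
\[
\W_2(\nu,\mathcal N)^2\le2\,\mathrm{KL}(\nu\mid\mathcal N)\le\int|\xi_\nu(p)+p|^2\,\nu(\mathrm dp).
\]
\item[(S4)] (Superposition principle, \cite[Theorem 8.2.1]{AGS}.) Let $(\mu_s)_{0\le s\le S}$ be a weakly continuous curve of probability measures. Suppose that $\partial_s\mu_s+\Div(\mu_sw_s)=0$ in the sense of distributions, for a Borel vector field with $\int_0^S\int|w_s|^2\dd\mu_s\dd s<\infty$. Then there is a process $(z_s)$ with absolutely continuous paths such that $z_s\sim\mu_s$ for every $s$ and $\dot z_s=w_s(z_s)$ for almost every $s$.
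\end{enumerate}

Let $(q,p)$ have law $\rho\in\mathcal P_2$ with score $(\xi^q,\xi^p)$, and let $G$ be independent of $q$. If $H(q,p)$ is continuous and $\ell$-Lipschitz in $p$, then (S3), applied to the conditional law of $p$, yields
\begin{equation}\label{eq:transfer}
\|H(q,p)\|_2\le\|H(q,G)\|_2+\ell\,\|\xi^p+p\|_2 .
\end{equation}
Next, for $M\in\mathrm C^1(\R^{2d},\R^{d\times d})$, define a vector field $Z[M,\rho]=(Z^q,Z^p)$ by
\begin{equation}\label{eq:Z}
Z^q_j=-\sum_i\big(\partial_{p_i}M_{ij}+M_{ij}\xi^p_i\big),\qquad Z^p_i=\sum_j\big(\partial_{q_j}M_{ij}+M_{ij}\xi^q_j\big).
\end{equation}
For $f\in\mathrm C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:divfree}
\int\langle Z[M,\rho],\nabla f\rangle\dd\rho=\sum_{i,j}\int M_{ij}\big(\partial_{p_i}\partial_{q_j}f-\partial_{q_j}\partial_{p_i}f\big)\dd\rho=0 .
\end{equation}
This is the familiar construction of a measure preserving drift from an antisymmetric matrix field, see for example \cite{MCF}.

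Now let $\nu\in\mathcal P_2$ have a score, let $(q_0,p_0)\sim\nu\otimes\mathcal N$, and let $(q_t,p_t)=\psi_t(q_0,p_0)$. The map $\psi_t$ is a volume preserving, bi-Lipschitz $\mathrm C^1$ diffeomorphism. Hence the law of $(q_t,p_t)$ has score $\xi_t=(\D\psi_{-t})^\top\xi_0\circ\psi_{-t}$, where $\xi_0(q,p)=(\xi_\nu(q),-p)$. Evaluated along the trajectory, it solves the adjoint equation
\begin{equation}\label{eq:adjoint}
\dot\xi^q_t=-\D b(q_t)^\top\xi^p_t,\qquad\dot\xi^p_t=-\xi^q_t .
\end{equation}
The deviation from equilibrium is measured by
\[
u_t=\xi^q_t-b(q_t),\qquad v_t=\xi^p_t+p_t .
\]

\begin{lemma}\label{lem:uv}
Let $\nu=\pi$ and $\sigma<\infty$. Then $\|u_0\|_2=\sigma$, $v_0=0$, and
\begin{equation}\label{eq:uv}
\dot v_t=-u_t,\qquad\|\dot u_t\|_2\le3\|v_t\|_2+\omega .
\end{equation}
With $\Sigma=\e^{4T}\Omega$ and $B=d^{1/2}+\Sigma$, we have for $0\le t\le T$
\begin{equation}\label{eq:apriori}
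\|u_t\|_2+\|v_t\|_2\le\Sigma,\qquad\|p_t\|_2\le B,\qquad\|b(q_t)\|_2\le B .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\D b-\D b^\top$. By \eqref{eq:adjoint}, $\dot v_t=-u_t$ and $\dot u_t=-\D b(q_t)^\top v_t-A(q_t)p_t$. Since $\|A\|\le2$ and $\E|A(q)G|^2=\|A(q)\|_\F^2$, inequality \eqref{eq:transfer} gives $\|A(q_t)p_t\|_2\le\omega+2\|v_t\|_2$. This proves \eqref{eq:uv}. By Gr\"onwall's inequality, $\|u_t\|_2+\|v_t\|_2\le\e^{3t}(\sigma+t\omega)\le\Sigma$. The bound on $p_t$ is \eqref{eq:transfer} with $H(q,p)=p$. Finally, integration by parts, justified by a cutoff, gives
\[
\|b(q_t)\|_2^2=\E\langle b(q_t),\xi_t^q-u_t\rangle=-\E\Div b(q_t)-\E\langle b(q_t),u_t\rangle\le d+\Sigma\,\|b(q_t)\|_2 ,
\]
and the last bound follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:omega}}\label{sec:proofomega}

Here $T\le1/2$. Parts (i) and (ii) use the combination $t\nabla_q+\nabla_p$, which commutes with free transport and is classical in kinetic theory; compare the regularization estimates in \cite{Vil}.

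\medskip\noindent\emph{Proof of (i).} Let $\nu\in\mathcal P_2$ have a score in $\mathrm L^m(\nu)$. By \eqref{eq:adjoint}, $\ddot\xi^p_t=\D b(q_t)^\top\xi^p_t$, so
\[
|\xi^p_t|\le|p_0|\cosh t+|\xi_\nu(q_0)|\sinh t\le\tfrac65\big(|p_0|+t\,|\xi_\nu(q_0)|\big).
\]
Also by \eqref{eq:adjoint}, $T\xi^q_T+\xi^p_T=-p_0-\int_0^Tt\,\D b(q_t)^\top\xi^p_t\dd t$. By (S1), the conditional expectation of the left side given $q_T$ is $T\xi_{\nu\K_T}(q_T)$. Therefore
\begin{equation}\label{eq:scorerec}
\|\xi_{\nu\K_T}\|_{\mathrm L^m(\nu\K_T)}\le\frac{6}{5T}\|G\|_m+\frac1{10}\|\xi_\nu\|_{\mathrm L^m(\nu)} .
\end{equation}
Let $\pi^{(k)}$ be the law of $q+2^{-k}G$, with $q\sim\pi$ independent of $G$. Its score has $\mathrm L^m$ norm at most $2^k\|G\|_m$. By \eqref{eq:scorerec}, the score of $\nu_k=\pi^{(k)}\K_T^k$ has norm at most $(2/T+5^{-k})\|G\|_m$. For fixed $p_0$, the map $q_0\mapsto q_T$ has Lipschitz constant at most $\cosh T\le6/5$. Since $\pi$ is invariant, $\W_2(\nu_k,\pi)\le(3/5)^kd^{1/2}\to0$. We conclude by (S2).

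\medskip\noindent\emph{Proof of (ii).} Take $\nu=\pi$ and put $\bar p=\E[p_T\mid q_T]$. We first show that
\begin{equation}\label{eq:heat}
\|\bar p\|_2^2\le\mathcal Q .
\end{equation}
Let $h$ denote differential entropy. By (i) and (S3), $h(q_0)=h(q_T)$ is finite. Preservation of volume and subadditivity give
\[
h(q_0)+h(G)=h(q_T,p_T)=h(q_T,p_T-\bar p)\le h(q_T)+h(p_T-\bar p).
\]
Centered isotropic normal laws maximize entropy for a given second moment. Hence $d\le\E|p_T-\bar p|^2=\E|p_T|^2-\|\bar p\|_2^2$, which is \eqref{eq:heat}.

Let $\bar v=\sup_{t\le T}\|v_t\|_2$. From $v_t=-tu_0-\int_0^t(t-s)\dot u_s\dd s$ and \eqref{eq:uv} we get $\bar v\le T\sigma+\frac{T^2}2(3\bar v+\omega)$, and so
\begin{equation}\label{eq:vbar}
\bar v\le\tfrac85T\sigma+\tfrac45T^2\omega .
\end{equation}
Moreover $Tu_T+v_T=\int_0^Tt\,\dot u_t\dd t$. By (S1) and $q_T\sim\pi$, the conditional expectation of the left side given $q_T$ is $T(\xi_\pi-b)(q_T)+\bar p$. Using \eqref{eq:uv}, \eqref{eq:heat} and \eqref{eq:vbar},
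\[
T\sigma\le\mathcal Q^{1/2}+\tfrac{T^2}2(3\bar v+\omega)\le\mathcal Q^{1/2}+\tfrac35T\sigma+\tfrac45T^2\omega .
\]
Since $\sigma<\infty$, this proves (ii).

\medskip\noindent\emph{Proof of (iii).} By (ii) and \eqref{eq:vbar}, $\bar v\le4\mathcal Q^{1/2}+4T^2\omega$. The function $U$ grows at most quadratically and $\E U(q_T)=\E U(q_0)$, so $\nabla U$ does no mean work. By (S1), $\E[p_t\mid q_t]=\E[v_t\mid q_t]$. Thus
\[
\mathcal Q=2\int_0^T\E\langle r(q_t),v_t\rangle\dd t\le2TR\,\bar v\le8TR\,\mathcal Q^{1/2}+8T^3R\,\omega .
\]
It follows that $\mathcal Q^{1/2}\le8TR+(8T^3R\omega)^{1/2}\le9TR+2T^2\omega$. Inserting this in (ii) proves (iii).\qed

\subsection{A smoothed force}\label{sec:beta}

Let $X^x$ solve $\mathrm dX_s=b(X_s)\dd s+\sqrt2\dd W_s$ with $X_0=x$, where $W$ is a Brownian motion. Define
\[
\beta(x)=\frac1\gamma\int_0^\infty\e^{-s/\gamma}\,\E\,b(X^x_s)\dd s .
\]
The integral converges because $\E|X_s^x|$ grows at most like $(1+s)\e^s$ and $1/\gamma\ge2$.

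\begin{lemma}\label{lem:beta}
The function $\beta$ is $\mathrm C^2$ and satisfies
\begin{equation}\label{eq:beta}
\gamma(\Delta\beta+\D\beta\,b)=\beta-b,\qquad\|\D\beta\|\le2,\qquad\|\D\beta-\D\beta^\top\|_\F\le\omega+4\gamma d^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian $J_s=\D_xX_s^x$ solves $\dot J_s=\D b(X^x_s)J_s$. Hence $\|J_s\|\le\e^s$ and $\|J_s-\mathrm I\|\le\e^s-1$. The two inequalities follow from
\[
\D\beta(x)=\frac1\gamma\int_0^\infty\e^{-s/\gamma}\,\E[\D b(X^x_s)J_s]\dd s,\qquad\frac1\gamma\int_0^\infty\e^{-s/\gamma}(\e^s-1)\dd s=\frac\gamma{1-\gamma}\le2\gamma .
\]
On any ball, the equation $\gamma(\Delta w+\D w\,b)=w-b$ with boundary values $\beta$ has a solution that is $\mathrm C^2$ inside and continuous up to the boundary \cite[Theorem 6.13]{GT}. Let $\tau$ be the exit time from the ball. By It\^o's formula for $w$ and the strong Markov property for $\beta$, both functions equal $\E[\e^{-\tau/\gamma}\beta(X^x_\tau)+\gamma^{-1}\int_0^\tau\e^{-s/\gamma}b(X^x_s)\dd s]$. So $w=\beta$.
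\end{proof}

Consider the values of $\beta$ along a free flight, with time measured in steps:
\[
\phi_{q,p}(t)=\beta(q+t\gamma p).
\]
The next lemma is the main estimate. For Gaussian $p$, the function $\phi_{q,p}$ is a cubic polynomial up to an error of order $\gamma^2$. The estimate holds for each fixed $q$, so it can be integrated against any law of the position.

\begin{lemma}\label{lem:cubic}
Let $q\in\R^d$ and $B_q=d^{1/2}+|b(q)|$. Then $|\beta(q)-b(q)|\le CB_q$. Moreover, there is a polynomial $P$ of degree at most three, whose coefficients are square integrable $\R^d$-valued functions of $G$, such that
\[
\sup_{|t|\le5}\|\phi_{q,G}(t)-P(t)\|_2+\|\phi_{q,G}'(0)-P'(0)\|_2\le C\gamma^2B_q .
\]
\end{lemma}

\begin{proof}
Put $a=b(q)$, $g(x)=\beta(q+x)-a$ and $f(x)=(\mathrm I+\gamma\D\beta(q+x))(b(q+x)-a)$. By \eqref{eq:beta},
\[
g-\gamma(\Delta g+\D g\,a)=f,\qquad|f(x)|\le2|x| .
\]
Since $g$ is $\mathrm C^2$ and Lipschitz, It\^o's formula for Brownian motion with constant drift gives
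\begin{equation}\label{eq:frozen}
g(x)=\frac1\gamma\int_0^\infty\e^{-s/\gamma}\int f(x+sa+\sqrt{2s}\,z)\,\mathcal N(\mathrm dz)\dd s .
\end{equation}
Let $f_s(z)=f(sa+\sqrt{2s}\,z)$. Then $\|f_s(G)\|_2\le2(s|a|+\sqrt{2sd})$, and since $\gamma\le1/2$,
\begin{equation}\label{eq:fs}
\e^{-s/\gamma}\|f_s(G)\|_2\le CB_q\,s^{1/2}\e^{-s/(2\gamma)} .
\end{equation}
Taking $x=0$ in \eqref{eq:frozen} proves the first claim.

Let $\Pi_k$ be the orthogonal projection of $\mathrm L^2(\mathcal N;\R^d)$ onto the Hermite polynomials of degree $k$. Mehler's formula states that, in $\mathrm L^2$,
\[
\int f_s\big(\lambda G+\sqrt{1-\lambda^2}\,z\big)\,\mathcal N(\mathrm dz)=\sum_{k\ge0}\lambda^k\,\Pi_kf_s(G),\qquad|\lambda|\le1 .
\]
Let $|t|\le5$, $\theta=t^2\gamma^2/2$ and $s_0=25\gamma^2/2$. Take $x=\theta a+t\gamma G$ in \eqref{eq:frozen}, and use $s+\theta$ as the new variable of integration. This gives
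\begin{equation}\label{eq:mehler}
g(\theta a+t\gamma G)=\frac{\e^{\gamma t^2/2}}\gamma\int_\theta^\infty\e^{-s/\gamma}\sum_{k\ge0}\Big(\frac{t\gamma}{\sqrt{2s}}\Big)^k\Pi_kf_s(G)\dd s .
\end{equation}
The left side differs from $\phi_{q,G}(t)-a$ by at most $2\theta|a|\le C\gamma^2B_q$. On the right side we use \eqref{eq:fs} and orthogonality. The integral over $[\theta,s_0]$ contributes at most $C\gamma^{-1}s_0^{3/2}B_q\le C\gamma^2B_q$ in $\mathrm L^2$. The terms with $k\ge4$, integrated over $[s_0,\infty)$, contribute at most
\[
\frac{CB_q}\gamma\int_{s_0}^\infty\frac{\gamma^4}{s^2}\,s^{1/2}\dd s\le C\gamma^2B_q .
\]
What remains of \eqref{eq:mehler} is $\e^{\gamma t^2/2}\sum_{k=0}^3t^kc_k$, where
\[
c_k=\frac1\gamma\int_{s_0}^\infty\e^{-s/\gamma}\Big(\frac\gamma{\sqrt{2s}}\Big)^k\Pi_kf_s(G)\dd s .
\]
By \eqref{eq:fs}, $\|c_0\|_2\le CB_q$ and $\|c_k\|_2\le C\gamma B_q$ for $k=1,2,3$. Expanding the exponential shows that
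\[
P(t)=a+(1+\gamma t^2/2)\,c_0+tc_1+t^2c_2+t^3c_3
\]
satisfies the bound on the supremum.

Finally, differentiate \eqref{eq:frozen} at $x=0$, putting the derivative on the Gaussian kernel. This is allowed because the derivative of the inner integral is $O(s^{-1/2}(1+s))$, locally uniformly in $x$. Since $\Pi_1f_s(G)=\big(\int f_s(z)z^\top\mathcal N(\mathrm dz)\big)G$, we obtain
\[
\phi'_{q,G}(0)=\gamma\,\D g(0)\,G=\int_0^\infty\e^{-s/\gamma}(2s)^{-1/2}\,\Pi_1f_s(G)\dd s .
\]
This differs from $P'(0)=c_1$ by the integral over $[0,s_0]$, whose norm is at most $Cs_0B_q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:onestep}}\label{sec:proofmain}

We may assume $\Omega<\infty$. Let $\Sigma$ and $B$ be as in Lemma~\ref{lem:uv}, and set
\[
\eta=\gamma^2d^{1/2}+\gamma\Sigma,\qquad\text{so that}\qquad\gamma^2B\le\eta\le\gamma B\quad\text{and}\quad\gamma\omega\le\eta .
\]
By \eqref{eq:reduce}, it is enough to show that
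\begin{equation}\label{eq:goal}
\W_2(\rho_T,\Psi^N_\#\rho_0)\le C\e^{CT}\eta .
\end{equation}

\medskip\noindent\emph{Step 1: three difference formulas.} For a function $\phi$ on $\R$, let
\begin{align*}
\delta\phi(t)&=\tfrac23\{\phi(t+1)-\phi(t-1)\}-\tfrac1{12}\{\phi(t+2)-\phi(t-2)\},\\
\mathcal T\phi&=\int_0^1\phi(t)\dd t-\tfrac12\{\phi(0)+\phi(1)\}.
\end{align*}
A polynomial $P$ of degree at most three satisfies $\delta P=P'$ and $\mathcal TP=\frac1{12}\{P'(0)-P'(1)\}$. We claim that if $(q,p)\sim\rho_t$ for some $t\le T$, then $\phi=\phi_{q,p}$ satisfies
\begin{align}
\phi'(0)&=\delta\phi(0)+\OO(\eta),\label{eq:f1}\\
\mathcal T\phi&=\tfrac1{12}\{\delta\phi(0)-\delta\phi(1)\}+\OO(\eta),\label{eq:f2}\\
\mathcal T\delta\phi&=\tfrac1{12}\{\delta^2\phi(0)-\delta^2\phi(1)\}+\OO(\eta).\label{eq:f3}
\end{align}
In each case the remainder $H(q,p)$ is a fixed linear functional of $\phi_{q,p}$. It consists of an integral against a finite signed measure on $[-5,5]$ and a multiple of $\phi'(0)$, and it vanishes on polynomials of degree at most three. Lemma~\ref{lem:cubic} therefore gives $\|H(q,G)\|_2\le C\gamma^2B_q$ for each fixed $q$. Since $\|\D\beta\|\le2$, the function $H$ is $C\gamma$-Lipschitz in $p$. By \eqref{eq:transfer} and \eqref{eq:apriori}, $\|H(q,p)\|_2\le C\gamma^2B+C\gamma\Sigma\le C\eta$, as claimed.

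Define
\[
Y(q,p)=\delta\phi_{q,p}(0),\qquad\Gamma(q,p)=\tfrac\gamma{12}\big(\delta^2\phi_{q,p}(0),\ \delta\phi_{q,p}(0)\big)\in\R^{2d}.
\]
Since $\delta$ vanishes on constants and $\beta$ is Lipschitz, both $H=Y$ and $H=\gamma^{-1}\Gamma$ satisfy
\begin{equation}\label{eq:Ylip}
|H(q,p)|\le C\gamma|p|,\qquad|H(q,p)-H(q',p')|\le C\big(|q-q'|+\gamma|p-p'|\big).
\end{equation}
We will also use the identity $\phi_{q+t\gamma p,\,p}=\phi_{q,p}(t+\cdot)$.

\medskip\noindent\emph{Step 2: a field that preserves $\rho_t$.} Let $Z_t=Z[\gamma\D\beta(q),\rho_t]$. By \eqref{eq:Z} and the equation in \eqref{eq:beta}, its value at $(q_t,p_t)$ is
\begin{align*}
Z_t^q&=\gamma\D\beta\,p_t+\gamma(\D\beta^\top-\D\beta)\,p_t-\gamma\D\beta^\top v_t,\\
Z_t^p&=\beta-b+\gamma\D\beta\,u_t,
\end{align*}
where $b$, $\beta$ and $\D\beta$ are evaluated at $q_t$. The first term of $Z^q_t$ is $\phi'_{q_t,p_t}(0)$, to which \eqref{eq:f1} applies. By \eqref{eq:transfer} and \eqref{eq:beta}, the second term has norm at most $\gamma(\omega+4\gamma d^{1/2}+4\Sigma)\le C\eta$. The terms containing $u_t$ and $v_t$ have norm at most $2\gamma\Sigma$. Hence
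\begin{equation}\label{eq:Zapprox}
Z_t(q,p)=\big(Y(q,p),\ \beta(q)-b(q)\big)+\OO(\eta)\qquad\text{whenever }(q,p)\sim\rho_t .
\end{equation}
In particular, $Z_t$ is bounded in $\mathrm L^2(\rho_t)$ uniformly in $t\le T$.

\medskip\noindent\emph{Step 3: a process with the exact marginals.} Let $\chi$ be the $2\gamma$-periodic function that equals $1$ on $[\gamma/2,3\gamma/2]$ and $0$ on the rest of $[0,2\gamma]$. Let $\tau(s)=\int_0^s\chi$. By \eqref{eq:divfree}, the curve $(\rho_{\tau(s)})_{0\le s\le2T}$ solves the continuity equation with velocity field
\[
\chi(s)\,(p,b(q))+(2\chi(s)-1)\,Z_{\tau(s)}(q,p).
\]
By (S4) and \eqref{eq:Zapprox}, there is a process with $(x_s,y_s)\sim\rho_{\tau(s)}$ for all $s$ and
\begin{equation}\label{eq:xy}
\begin{aligned}
\dot x_s&=\chi(s)\,y_s+(2\chi(s)-1)\,Y(x_s,y_s)+\OO(\eta),\\
\dot y_s&=\chi(s)\,\beta(x_s)+(1-\chi(s))\,(b-\beta)(x_s)+\OO(\eta).
\end{aligned}
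\end{equation}
Thus the rough part $b-\beta$ of the force acts only while the clock $\tau$ is stopped at a grid time. Put $z_k=(x_{2k\gamma},y_{2k\gamma})$, which has law $\rho_{k\gamma}$.

\medskip\noindent\emph{Step 4: one period.} Fix $k<N$. Shift time so that the period from $z_k$ to $z_{k+1}$ is $[0,2\gamma]$, with $\tau$ running from $0$ to $\gamma$. Write $z_k=(x,y)$ and $\phi=\phi_{x,y}$.

By \eqref{eq:apriori} and Lemma~\ref{lem:cubic}, the vectors $y_s$, $b(x_s)$ and $\beta(x_s)$ are $\OO(B)$. By \eqref{eq:Ylip}, $Y(x_s,y_s)=\OO(\gamma B)$. So \eqref{eq:xy} gives
\begin{equation}\label{eq:rough}
y_s=y+\OO(\gamma B),\qquad x_s=x+\tau(s)\,y+\OO(\gamma^2B).
\end{equation}
By \eqref{eq:Ylip} and $\gamma^2B\le\eta$, we may now replace $b(x_s)$, $\beta(x_s)$ and $Y(x_s,y_s)$ in \eqref{eq:xy} by
\[
b(x+\tau(s)y),\qquad\phi(\tau(s)/\gamma)\qquad\text{and}\qquad\delta\phi(\tau(s)/\gamma),
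\]
at the cost of an error $\OO(\eta)$. Integrating the second equation over the period gives
\[
y_{2\gamma}=y+\tfrac\gamma2\{b(x)+b(x+\gamma y)\}+\gamma\,\mathcal T\phi+\OO(\gamma\eta).
\]
For $0\le t\le\gamma$, the same equation gives $y_{\gamma/2+t}=y+\frac\gamma2(b-\beta)(x)+t\beta(x)+\OO(\gamma^2B)$. When this is integrated over $t\in[0,\gamma]$, the terms containing $\beta(x)$ cancel. Hence
\[
x_{2\gamma}=x+\gamma y+\tfrac{\gamma^2}2b(x)+\gamma\,\mathcal T\delta\phi+\OO(\gamma\eta).
\]
Since $b(x+\gamma y)=b\big(x+\gamma y+\frac{\gamma^2}2b(x)\big)+\OO(\gamma^2B)$, we have shown that
\[
z_{k+1}=\Psi(z_k)+\gamma\,(\mathcal T\delta\phi,\ \mathcal T\phi)+\OO(\gamma\eta).
\]
By \eqref{eq:f2} and \eqref{eq:f3}, the middle term equals $\Gamma(x,y)-\Gamma(x+\gamma y,y)+\OO(\gamma\eta)$. By \eqref{eq:Ylip} and \eqref{eq:rough}, $\Gamma(x+\gamma y,y)=\Gamma(z_{k+1})+\OO(\gamma^3B)$. Therefore
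\begin{equation}\label{eq:period}
z_{k+1}+\Gamma(z_{k+1})=\Psi(z_k)+\Gamma(z_k)+\OO(\gamma\eta).
\end{equation}

\medskip\noindent\emph{Step 5: summation.} We absorb $\Gamma$ by a change of variables, as is done for processed integrators \cite{HLW}. Let $\hat z_k=z_k+\Gamma(z_k)$. By \eqref{eq:Ylip}, $\Gamma(z_k)=\OO(\eta)$. Since $\Psi-\mathrm{id}$ is $C\gamma$-Lipschitz, \eqref{eq:period} becomes $\hat z_{k+1}=\Psi(\hat z_k)+\OO(\gamma\eta)$. It follows that
\[
\|z_N-\Psi^N(z_0)\|_2\le\|\Gamma(z_N)\|_2+(1+C\gamma)^N\big(\|\Gamma(z_0)\|_2+CN\gamma\eta\big)\le C\e^{CT}\eta .
\]
As $z_0\sim\rho_0$ and $z_N\sim\rho_T$, this proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:second}}\label{sec:proofsecond}

Let $\bar B=\e^T\Theta\ge d^{1/2}$. Along the flow, $|p_t|+|b(q_t)|$ and $|\xi_t|$ grow at most by the factor $\e^t$. So for $t\le T$,
\begin{equation}\label{eq:L6}
\|p_t\|_6+\|b(q_t)\|_6+\|\xi_t\|_6\le C\bar B .
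\end{equation}
Define $S(q,p)=\int_0^\gamma(s-\gamma/2)\,b(q+sp)\dd s$ and $V=(\D_qS)\,p$. Integration by parts in $s$ gives
\[
V(q,p)=\tfrac\gamma2\{b(q)+b(q+\gamma p)\}-\int_0^\gamma b(q+sp)\dd s .
\]
Since $b$ is $1$-Lipschitz, we have $|S|\le\gamma^3|p|$, $\|\D_pS\|\le\gamma^3$, $|V|\le\gamma^2|p|$, and
\begin{align}
|V(q,p)-V(q',p')|&\le2\gamma\big(|q-q'|+\gamma|p-p'|\big),\label{eq:Vlip}\\
|\Psi(q,p)-\psi_\gamma(q,p)-(0,V(q,p))|&\le C\gamma^3\big(|p|+|b(q)|\big).\label{eq:defect}
\end{align}
Fix $t\le T-\gamma$ and let $Z=Z[Sp^\top,\rho_t]$. By \eqref{eq:Z},
\[
Z^q=-S-\big(\Div_pS+\langle S,\xi_t^p\rangle\big)\,p,\qquad Z^p=V+\langle p,\xi_t^q\rangle\,S .
\]
H\"older's inequality and \eqref{eq:L6} give $\|Z-(0,V)\|_{\mathrm L^2(\rho_t)}\le C\gamma^3\bar B^3$.

By \eqref{eq:divfree} and (S4), there is a process $z_s=(x_s,y_s)$, $0\le s\le1$, with $\dot z_s=Z(z_s)$ and $z_s\sim\rho_t$ for all $s$. It satisfies $x_s-x_0=\OO(\gamma^3\bar B^3)$ and $y_s-y_0=\OO(\gamma^2\bar B^3)$. By \eqref{eq:Vlip}, it follows that $z_1=z_0+(0,V(z_0))+\OO(\gamma^3\bar B^3)$. Since $\psi_\gamma-\mathrm{id}$ is $C\gamma$-Lipschitz, \eqref{eq:defect} then gives $\psi_\gamma(z_1)=\Psi(z_0)+\OO(\gamma^3\bar B^3)$. Hence
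\[
\W_2(\rho_{t+\gamma},\Psi_\#\rho_t)\le C\gamma^3\bar B^3 .
\]
The map $\Psi$ is $(1+C\gamma)$-Lipschitz, so summing over the steps yields $\W_2(\rho_T,\Psi^N_\#\rho_0)\le C\e^{CT}\gamma^2\Theta^3$. We conclude by \eqref{eq:reduce} and \eqref{eq:triangle}.\qed

\subsection{Proofs of Lemma~\ref{lem:contr} and Theorem~\ref{thm:lower}}\label{sec:prooflower}

We no longer assume $L=1$. The positions of both the exact flow and the Verlet scheme satisfy
\begin{equation}\label{eq:volterra}
q_t=q_0+tp_0+\int b(q_s)\,w_t(\mathrm ds),
\end{equation}
where $w_t$ is a positive measure on $[0,t)$ of mass $t^2/2$. For the flow, $w_t(\mathrm ds)=(t-s)\dd s$. For the scheme, $t=k\gamma$, and $w_t$ has mass $k\gamma^2/2$ at $0$ and mass $(k-j)\gamma^2$ at $j\gamma$ for $0<j<k$.

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Let $\theta=T^2/2$. Then $L^2\theta\le\mu/8$, and $L\theta\le1/8$ because $\mu\le L$. By \eqref{eq:volterra}, the difference of two trajectories with the same initial momentum satisfies $e_t=e_0+\int A_se_s\,w_t(\mathrm ds)$. Here $A_s$ is an average of Jacobians of $b$, so $\|A_s\|\le L$ and $\langle A_sx,x\rangle\le-\mu|x|^2$. It follows that $\sup_t|e_t-e_0|\le\frac87L\theta|e_0|$, and then
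\[
|e_T|\le\Big((1-2\mu\theta+L^2\theta^2)^{1/2}+\tfrac87L^2\theta^2\Big)|e_0|\le(1-\mu\theta+2L^2\theta^2)|e_0|\le(1-\mu T^2/4)|e_0| .
\]
Coupling two chains by using the same momenta gives the contraction in $\W_\alpha$ and the uniqueness of the invariant measures. Their existence in $\mathcal P_2$ follows from Banach's fixed point theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We attach one further coordinate to the linear model of the introduction. It is driven by a force that vanishes at the typical radii visited by the scheme. This adapts the classical fooling function argument for quadrature rules, see \cite{Nov}.

\medskip\noindent\emph{Step 1: the linear model.} Let $\kappa=\kappa_1+\mathrm i\kappa_2$ be a square root of $1+\mathrm i/4$, so that $\kappa_2\ne0$. Consider $\ddot x=-\kappa^2x$ on $\mathbb C^n=\R^{2n}$. Its solution is $x_t=\cos(\kappa t)\,x_0+\kappa^{-1}\sin(\kappa t)\,G$. Lemma~\ref{lem:contr} applies with $L=3/2$ and $\mu=1/2$, so $|\cos\kappa T|\le199/200$. In the stationary exact chain, $x_t$ therefore has the law of $s(t)G$, where
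\[
s(t)^2=|\cos\kappa t|^2s(0)^2+|\kappa^{-1}\sin\kappa t|^2,\qquad s(0)^2=\frac{|\kappa^{-1}\sin\kappa T|^2}{1-|\cos\kappa T|^2}.
\]
The function $s$ does not depend on $N$, $n$ or $d$. Since $|\sin\kappa t|^2=\sin^2(\kappa_1t)+\sinh^2(\kappa_2t)$, it is positive, real analytic and unbounded on $\R$. Hence it is not constant on $(0,T)$. Fix a compact interval $I\subset(0,T)$ of length $|I|>0$ and a constant $a>0$ such that $|s'|\ge a$ on $I$. Let $s_*=\min_{[0,T]}s>0$.

The Verlet positions have the form $\tilde x_k=\lambda_k\tilde x_0+\lambda'_kG$ with complex scalars satisfying $|\lambda_k|+|\lambda_k'|\le C$ for $k\le N$. By Lemma~\ref{lem:contr}, $|\lambda_N|\le199/200$. So in the stationary uHMC chain, $\tilde x_k$ has the law of $\tilde s_kG$ with $0\le\tilde s_k\le C$.

Put $\varrho=(2n)^{1/2}$. For $G$ standard normal in $\R^{2n}$,
\begin{equation}\label{eq:radius}
\E\big||G|-\varrho\big|\le\varrho^{-1}\,\E\big||G|^2-\varrho^2\big|\le\sqrt2 .
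\end{equation}

\medskip\noindent\emph{Step 2: the force.} Let $F_0:\R\to\R_+$ be the distance to the set
\[
\mathsf S=(-\infty,\varrho s_*/2]\cup\{\varrho\tilde s_0,\dots,\varrho\tilde s_{N-1}\}.
\]
Let $F=\frac14(F_0-1)_+*\zeta$, where $\zeta$ is a fixed smooth probability density supported in $[-1,1]$. Then $F$ is smooth and non-negative, it vanishes on $\mathsf S$, and
\[
F\ge\tfrac14(F_0-2),\qquad|F'|\le\tfrac14,\qquad|F''|\le C .
\]
For $q=(x,y,z)\in\mathbb C^n\times\R\times\R^{d-2n-1}$, define
\[
b(q)=\big(-\kappa^2x,\ -y+F(|x|),\ -z\big)=-q+r(q),\qquad r(q)=\big(-\tfrac{\mathrm i}4x,\ F(|x|),\ 0\big).
\]
Since $F$ vanishes on $(-\infty,\varrho s_*/2]$, the field $b$ is smooth and $b(0)=0$. Also $\|\D r\|\le1/2$. The Hessian of $x\mapsto F(|x|)$ has the eigenvalue $F''(|x|)$ once. It has the eigenvalue $F'(|x|)/|x|$, of modulus at most $Cn^{-1/2}$, with multiplicity $2n-1$. This proves (i).

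Lemma~\ref{lem:contr} with $L=3/2$ and $\mu=1/2$ gives uniqueness of the invariant measures, \Hyp{H2} and \Hyp{H4}. Comparing with the trajectory started at the origin gives $\|q_T\|_2\le\frac{199}{200}\|q_0\|_2+Cd^{1/2}$, so $\int|q|^2\dd\pi\le Cd$. The $x$-component evolves autonomously, so its laws are those of Step~1. Since $|r(q)|\le|x|/2$ and $\D r$ has rank at most $2n$, we have $R+\omega\le Cn^{1/2}$. Proposition~\ref{prop:omega}(iii) gives $\Omega\le Cn^{1/2}$, which completes the proof of (ii).

\medskip\noindent\emph{Step 3: the mean of $y$ under $\pi$.} Variation of constants and $\E y_T=\E y_0$ give
\[
(1-\cos T)\int y\dd\pi=\int_0^T\sin(T-t)\,\E F(|x_t|)\dd t .
\]
The integrand is non-negative, and $\E F(|x_t|)\ge\frac14F_0(\varrho s(t))-C$ by \eqref{eq:radius}. Let $\varepsilon=\min\{s_*/2,\ a|I|/(4T)\}$. The function $s$ is monotone on $I$ with $|s'|\ge a$. So the set of $t\in I$ with $|s(t)-\tilde s_k|<\varepsilon\gamma$ for some $k<N$ has measure at most $2N\varepsilon\gamma/a\le|I|/2$. For all other $t\in I$, we have $F_0(\varrho s(t))\ge\varepsilon\gamma\varrho$. Since $\sin(T-t)$ is bounded below on $I$,
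\begin{equation}\label{eq:meanexact}
\int y\dd\pi\ge C^{-1}\gamma n^{1/2}-C .
\end{equation}

\medskip\noindent\emph{Step 4: the mean of $y$ under $\pi_{T,\gamma}$.} Consider one transition of the stationary uHMC chain. For $t=k\gamma$, let $m_t=\E\tilde y_k$ and $f_t=\E F(|\tilde x_k|)$. For $k<N$ we have $F(\varrho\tilde s_k)=0$, so $0\le f_t\le C$ by \eqref{eq:radius}. By \eqref{eq:volterra},
\[
m_t=m_0+\int(f_s-m_s)\,w_t(\mathrm ds).
\]
Let $\bar m=\max_t|m_t-m_0|$. Each $w_t$ has mass at most $1/50$, so $\bar m\le(|m_0|+C)/49$. Stationarity gives $m_T=m_0$, that is $\int m_s\,w_T(\mathrm ds)=\int f_s\,w_T(\mathrm ds)$. Hence $|m_0|\le\bar m+C$, and so $|m_0|\le C$. Since $y$ is a $1$-Lipschitz function of $q$, \eqref{eq:meanexact} yields
\begin{equation}\label{eq:low1}
\W_1(\pi_{T,\gamma},\pi)\ge C^{-1}\gamma n^{1/2}-C .
\end{equation}

\medskip\noindent\emph{Step 5: the Gaussian coordinates.} This is the computation in \cite[Section 3.2]{DE}. For $\ddot z=-z$, the Verlet map preserves volume and the quantity $(1-\gamma^2/4)|z|^2+|p|^2$. Thus $z$ is standard normal under $\pi$, and is centered normal with covariance $(1-\gamma^2/4)^{-1}\mathrm I$ under $\pi_{T,\gamma}$. Testing with the function $|z|$ gives
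\begin{equation}\label{eq:low2}
\W_1(\pi_{T,\gamma},\pi)\ge C^{-1}\gamma^2(d-2n-1)^{1/2}.
\end{equation}
Since $\gamma^2d^{1/2}\le\gamma^2(d-2n-1)^{1/2}+\gamma(3n)^{1/2}$, the average of \eqref{eq:low1} and \eqref{eq:low2} proves (iii).
\end{proof}

\end{document}
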